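\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\En}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\KL}{\operatorname{KL}}

\title{On the Exact Support of Dependent Dirichlet Processes on Polish Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a dependent Dirichlet process (DDP) with Polish predictor and parameter spaces has full support. The known conditions are only sufficient, and for uniform approximation on compact sets they require the stick process to approximate every continuous function. We give necessary and sufficient conditions for full support in the compact-weak topology for three classes of processes with continuous paths: all single-weights DDPs, all single-atoms DDPs, and all DDPs whose sticks come from a Gaussian process. In particular, $d+1$ normal variables per stick suffice on a compact predictor space exactly when that space embeds in $\R^d$. We also identify the support in many cases where it is not full. For the product topologies we obtain a necessary and sufficient condition for every DDP with nonatomic base measures. Support and weak consistency results for the induced mixtures follow under the weaker conditions.
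\end{abstract}

\noindent\textbf{Keywords:} Bayesian nonparametrics, Dependent stick-breaking, Topological support, Gaussian copulas.

\section{Introduction}

A Bayesian nonparametric regression model needs a prior for a family $\{G_x:x\in\X\}$ of probability measures on a space $\Theta$, indexed by a predictor $x$. A standard choice is the dependent Dirichlet process (DDP) of MacEachern \cite{Mac}. It replaces the random variables in Sethuraman's series \cite{Seth} by stochastic processes:
\begin{equation}\label{eq:ddp}
G_x=\sum_{i\ge1}\pi_{i,x}\,\delta_{\theta_{i,x}},\qquad
\pi_{i,x}=V_{i,x}R_{i-1,x},\qquad R_{n,x}=\prod_{i\le n}(1-V_{i,x}).
\end{equation}
We call the processes $V_i$ the sticks and the processes $\theta_i$ the atoms. Since a posterior never leaves the support of its prior, one wants to know which sticks and atoms make that support as large as possible.

For one random measure the answer is known. The weak support of a Dirichlet process consists of the measures carried by the support of its base measure \cite{Fer}. Bissiri and Ongaro \cite{BO} showed that a species sampling prior has full support exactly when its largest weight can be arbitrarily small. For dependent processes, the results we know of give sufficient conditions only. Barrientos, Jara and Quintana \cite{BJQ} treat finitely many predictor values at a time and assume copulas with positive densities. Their theorem is applied to logistic-beta sticks in \cite{LZSD}, and a sufficient condition for thinned DDPs is given in \cite{DNO}. Sufficient conditions for Kullback--Leibler support and consistency of Euclidean mixtures are found in \cite{PDT,NP}.

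The closest work is that of Iturriaga, Sing Long and Jara \cite{ISJ}, who define the DDP on Polish spaces and approximate uniformly over compact sets of predictors. Our comparisons and theorem numbers refer to the arXiv version of that paper. Its Theorem~4.6 puts every weakly continuous family in the support provided that
\begin{equation}\label{eq:old}
\PP\Big(\sup_{x\in K}|V_{1,x}-h(x)|<\eps\Big)>0
\quad\text{and}\quad
\PP(\theta_{1,x}\in O\text{ for all }x\in K)>0
\end{equation}
for all compact $K$, continuous $h:\X\to[0,1]$, $\eps>0$ and nonempty open $O$. The first requirement asks a single stick to be a universal approximator. It excludes the single-weights DDP and, on an infinite predictor space, Gaussian sticks built from finitely many basis functions.

We show that neither requirement in \eqref{eq:old} is needed, and we find what replaces them. Our main result, Theorem~\ref{thm:main}, characterizes full support for all single-weights DDPs, all single-atoms DDPs, and all DDPs with Gaussian sticks. In the last case, let $\sigma$ be the correlation function, and let $\En(\mu)=\iint\sigma\,d\mu\,d\mu$ for a compactly supported probability measure $\mu$. The support is full if and only if $\En$ never vanishes and, whenever $\En(\mu)=1$, the atom process approximates every Borel function in $\mu$-measure.

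Two ideas come from approximation theory. We control the weights by a minimal closed set argument, adapted from Ransford's proof of the Bishop--Stone--Weierstrass theorem \cite{Ran}. Where the weights do not vary, the problem becomes one of approximating a Markov kernel by averages of continuous maps. This is the subject of the Krein--Milman type theorems in \cite{MP,Tho}; see \cite{DIB} for recent quantitative work.

Section~\ref{sec:ddp} introduces our conditions on the sticks and the atoms. Section~\ref{sec:support} treats the support in the four topologies used in \cite{ISJ}, and Section~\ref{sec:mix} treats induced mixtures. Section~\ref{sec:end} says what remains open. The proofs are in the appendix.

\section{Preliminaries}

The probability space is complete, and $\X,\Y,\Gamma,\Theta$ are Polish spaces. We choose the metric of $\Theta$ so that $d_\Theta\le1$. We write $\mathcal P(\Theta)$ for the Borel probability measures on $\Theta$, and $\mathcal P_c(\X)$ for those on $\X$ with compact support. We put $Qf=\int f\,dQ$, $[n]=\{1,\dots,n\}$ and $\sup\emptyset=0$, and $|\cdot|$ is the $\ell^1$ norm on $\R^n$.

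The basic neighborhoods of $P\in\mathcal P(\Theta)^\X$ are the sets
\[
\Big\{Q\in\mathcal P(\Theta)^\X:\ \sup_{x\in K}|Q_xf-P_xf|<\eps\Big\},\qquad f:\Theta\to\R^n\text{ bounded}.
\]
The set $K$ is finite for the \emph{product} topologies and compact for the \emph{compact} ones. The function $f$ is continuous for the \emph{weak} topologies and Borel for the \emph{strong} ones. A family $P$ is in the \emph{support} of $G$ if, for each basic neighborhood of $P$, there is an event of positive probability on which $G$ lies in it. We write $C_W$, respectively $C_S$, for the families $P$ such that $x\mapsto P_xf$ is continuous for all bounded continuous, respectively bounded Borel, functions $f$.

A random element of a Polish space lies a.s.\ in the support of its law. The support of a continuous image of it is the closure of the image of its support. We use both facts freely.

\section{Dependent Dirichlet processes and their sticks}\label{sec:ddp}

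\begin{definition}
Let $(V_i)$ be i.i.d.\ $[0,1]$-valued processes on $\X$ with $V_{i,x}\sim\mathrm{Beta}(1,\alpha_x)$, $\alpha_x>0$. Let $(\theta_i)$ be i.i.d.\ $\Theta$-valued processes with marginals $G^0_x$, independent of $(V_i)$. The process $G$ in \eqref{eq:ddp} is a \emph{DDP}. It is a \emph{single-weights DDP} ($w$DDP) if the sticks do not depend on $x$. It is a \emph{single-atoms DDP} ($\theta$DDP) if the atoms do not, and then $G^0_x=G^0$. It is a \emph{continuous parameter} DDP if sticks and atoms have a.s.\ continuous paths.
\end{definition}

We write $V=V_1$ and $\theta=\theta_1$. Except in Section~\ref{sec:product}, all DDPs have continuous parameters. Then $\alpha$ is continuous, because $\EE V_x=1/(1+\alpha_x)$. Every point has a neighborhood $O$ with $\PP(\inf_OV>1/2)>0$, and countably many of these cover $\X$. By the Borel--Cantelli lemma, a.s.\ $R_n\to0$ uniformly on compact sets, and so $G\in C_W$. A function on $\X$ that is continuous on each compact set is continuous. Hence the compact-weak support is contained in $C_W$, and we call it \emph{full} if it equals $C_W$.

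The variables $U_x=(1-V_x)^{\alpha_x}$ are uniform on $[0,1]$, and
\[
D(x,x')=\EE|U_x-U_{x'}|\le1
\]
is a continuous pseudometric on $\X$. We say that $x$ and $x'$ are \emph{tied} if $D(x,x')=0$, and that there are \emph{no ties} if this forces $x=x'$. A $w$DDP has a single tie class.

\begin{definition}\label{def:LA}
Condition \textbf{(L)} holds if for every nonempty compact $K\subset\X$ and $\eps>0$ there are $N\ge1$ and $c_1,\dots,c_N\in K$ such that
\begin{equation}\label{eq:L}
\PP\Big(\sup_{x\in K}\Big[R_{N,x}+\sum_{i\le N}\pi_{i,x}\big(V_{i,x}+D(x,c_i)\big)\Big]<\eps\Big)>0 .
\end{equation}
The atoms are \emph{$\mu$-dense}, for $\mu\in\mathcal P_c(\X)$, if
\[
\PP\Big(\int d_\Theta(\theta_x,\tau(x))\,d\mu(x)<\eps\Big)>0
\quad\text{for all Borel }\tau:\X\to\Theta\text{ and }\eps>0 .
\]
Condition \textbf{(A)} holds if the atoms are $\mu$-dense for every $\mu\in\mathcal P_c(\X)$ whose support lies in one tie class.
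\end{definition}

Condition (L) says that the mass can be used up in small pieces, each acting near one tie class. Without ties, (A) says only that $\supp G^0_x=\Theta$ for all $x$. The following criterion for (L) involves one stick. It asks for a peak somewhere on each compact set, at a place that we need not be able to choose.

\begin{proposition}\label{prop:peak}
Suppose that for every nonempty compact $F\subset\X$ and $r>0$ there are $z\in F$ and a nonempty relatively open $W\subset F$ such that, for all $\eta>0$,
\begin{equation}\label{eq:peak}
\PP\Big(\sup_FV<\eta,\ \ \sup_{x\in F:\,D(x,z)\ge r}V_x<\eta\inf_WV\Big)>0 .
\end{equation}
Then (L) holds.
\end{proposition}

Every $w$DDP satisfies \eqref{eq:peak} with $W=F$. The first condition in \eqref{eq:old} also implies \eqref{eq:peak}. To see this for $\eta\le1$, take any $z\in F$, $W=\{x\in F:D(x,z)<r/2\}$, $h=\frac\eta2(1-D(\cdot,z)/r)_+$ and $\eps=\eta^2/8$. That condition also rules out ties, so \eqref{eq:old} implies both (L) and (A).

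The usual construction of sticks \cite{Mac,ISJ} starts from a Gaussian process $Z$ with continuous paths, standardized to have mean $0$ and variance $1$, and sets
\begin{equation}\label{eq:gauss}
V_x=1-(1-\Phi(Z_x))^{1/\alpha_x},
\end{equation}
where $\Phi$ is the standard normal distribution function. We then speak of \emph{Gaussian sticks}. The correlation $\sigma(x,x')=\EE Z_xZ_{x'}$ is continuous, and $x,x'$ are tied exactly when $\sigma(x,x')=1$. For $\mu\in\mathcal P_c(\X)$ put
\[
\En(\mu)=\iint\sigma\,d\mu\,d\mu=\operatorname{Var}\int Z\,d\mu\in[0,1].
\]
Thus $\En(\mu)=1$ exactly when $\supp\mu$ lies in one tie class.

\begin{proposition}\label{prop:gauss}
Gaussian sticks satisfy (L) if and only if $\En(\mu)>0$ for every $\mu\in\mathcal P_c(\X)$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:weights}.

\section{The support of dependent Dirichlet processes}\label{sec:support}

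\subsection{The product topologies}\label{sec:product}

Here no continuity is assumed, and the weak and strong cases can be treated together. In the weak case, let $\mathcal M$ be the set of $P$ with $\supp P_x\subset\supp G_x^0$ for all $x$. In the strong case, let it be the set of $P$ with $P_x\ll G^0_x$ for all $x$. Call $B\subset\Theta$ \emph{admissible at $x$} if it is open (weak case) or Borel (strong case), and $G^0_x(B)>0$.

\begin{theorem}\label{thm:product}
The product support of a DDP is contained in $\mathcal M$. It equals $\mathcal M$ if, for every nonempty finite $F\subset\X$, all sets $B_x$ admissible at $x\in F$, and all $\eta>0$,
\begin{equation}\label{eq:T}
\PP\Big(\max_{x\in F}V_x<\eta,\ \ \sum_{x\in F}V_x\mathbf 1\{\theta_x\notin B_x\}<\eta\sum_{x\in F}V_x\Big)>0 .
\end{equation}
If every $G_x^0$ is nonatomic, this condition is also necessary.
\end{theorem}

An atom therefore has to be well placed only where its stick is comparatively large. The hypotheses of \cite[Theorems 4.5 and 4.7]{ISJ} give two extreme ways of meeting \eqref{eq:T}: one $V_x$ dominates all the others, or the atom is well placed at every $x\in F$. The proof is in Appendix~\ref{app:product}.

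\subsection{The compact-weak topology}

For compact $C\subset\X$, let $\mathcal S_C$ be the support of $\theta|_C$ in the space of continuous maps $C\to\Theta$ with the uniform metric. Let $\mathcal H$ consist of those $P\in C_W$ with the following property. For every nonempty compact subset $C$ of a tie class, every bounded continuous $f:\Theta\to\R^n$ and every $\eps>0$, there are $q\ge1$ and $t_1,\dots,t_q\in\mathcal S_C$ with
\begin{equation}\label{eq:H}
\sup_{x\in C}\Big|P_xf-\frac1q\sum_{j\le q}f(t_j(x))\Big|<\eps .
\end{equation}
The next theorem shows that, under (L), the support can be computed one tie class at a time. The results of this subsection and the next are proved in Appendix~\ref{app:compact}.

\begin{theorem}\label{thm:exact}
Under (L), the compact-weak support contains $\mathcal H$. It equals $\mathcal H$ if $\alpha$ is constant on each tie class. In particular, the support of every $w$DDP is $\mathcal H$. If (L) holds and there are no ties, then for any atom process the support is
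\begin{equation}\label{eq:ferg}
\{P\in C_W:\ \supp P_x\subset\supp G^0_x\ \text{for all }x\in\X\}.
\end{equation}
\end{theorem}

Formula \eqref{eq:ferg} is the analogue of the classical description for one Dirichlet process. We now state the main result.

\begin{theorem}\label{thm:main}
For a continuous parameter DDP, (L) and (A) together imply full compact-weak support, and full support implies (A). If $\Theta$ is infinite, then (L) and (A) are necessary and sufficient in each of the following cases, where they take the form indicated.
\begin{enumerate}
\item A $w$DDP has full support if and only if its atoms are $\mu$-dense for every $\mu\in\mathcal P_c(\X)$.
\item A $\theta$DDP has full support if and only if $\supp G^0=\Theta$, there are no ties, and (L) holds.
\item A DDP with Gaussian sticks has full support if and only if $\En(\mu)>0$ for every $\mu\in\mathcal P_c(\X)$ and its atoms are $\mu$-dense whenever $\En(\mu)=1$.
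\end{enumerate}
\end{theorem}

For example, if $\sigma\ge0$ then $\En>0$, because $\sigma$ is continuous and equals $1$ on the diagonal. So any Gaussian sticks with $0\le\sigma(x,x')<1$ for $x\ne x'$ give the support \eqref{eq:ferg}, whatever the size of their reproducing kernel Hilbert space. We can also say how small that space may be. For compact $\X$, the \emph{rank} of $Z$ is the dimension of its support in $C(\X)$.

\begin{corollary}\label{cor:rank}
Let $\X$ be compact, $\Theta$ infinite and $\supp G^0=\Theta$. A $\theta$DDP with full support and Gaussian sticks of rank at most $d+1$ exists if and only if there is a topological embedding $\iota:\X\to\R^d$. In that case one may take
\begin{equation}\label{eq:linear}
Z_x=\frac{\xi_0+\xi_1\iota_1(x)+\dots+\xi_d\iota_d(x)}{(1+\|\iota(x)\|_2^2)^{1/2}},\qquad \xi_j\ \text{i.i.d.\ }N(0,1).
\end{equation}
\end{corollary}

These sticks violate \eqref{eq:old} as soon as $\X$ has $d+2$ points. Their copulas at that many points are singular, so they also fall outside \cite{BJQ}.

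One process illustrates both conditions. On the circle, with i.i.d.\ standard normal coefficients, let
\[
Z_x=\sum_{k\ge1}2^{-k/2}(\xi_k\cos kx+\xi_k'\sin kx).
\]
Its finite-dimensional laws are nondegenerate, by the Vandermonde determinant. Used for the sticks of a $\theta$DDP with $\supp G^0=\R$, it gives full product-weak support. But $\En$ vanishes at the uniform measure, so \emph{no} real-valued atom process gives full compact-weak support with these sticks.

Now use the same process for the atoms of a $w$DDP. Its support consists of all continuous functions with integral zero. Any continuous function can be given integral zero by changing it on an arc of small $\mu$-measure, so the atoms are $\mu$-dense for every $\mu$. This $w$DDP has full compact-weak support, although it violates both conditions in \eqref{eq:old}.

\subsection{The compact-strong topology}

\begin{theorem}\label{thm:strong}
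Assume (L) and no ties. Suppose that for every compact $K$, $z\in K$ and Borel $B$ with $G_z^0(B)>0$, there is a neighborhood $W$ of $z$ in $K$ with $\PP(\theta_x\in B\text{ for all }x\in W)>0$. Then $P\in C_S$ lies in the compact-strong support if and only if $P_x\ll G_x^0$ for all $x$.
\end{theorem}

The set of paths in this hypothesis is coanalytic, and hence universally measurable. The hypothesis is automatic for a $\theta$DDP. In \cite[Theorem 4.8]{ISJ} it is imposed with $W=K$, together with the first condition in \eqref{eq:old}.

\section{Properties of the induced mixtures}\label{sec:mix}

Let $\nu$ be a $\sigma$-finite Borel measure on $\Y$. Let $\psi:\Y\times\Gamma\times\Theta\to[0,\infty)$ be continuous, with each $\psi(\cdot,\gamma,a)$ a probability density with respect to $\nu$. Put
\[
\rho^P_{\gamma,x}(y)=\int\psi(y,\gamma,a)\,dP_x(a).
\]
The proofs for this section are in Appendix~\ref{app:mix}.

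\subsection{Support}

\begin{theorem}\label{thm:mix}
Let $P$ lie in the compact-weak support, and let $K\subset\X$ and $K_\Gamma\subset\Gamma$ be compact. For every $\eps>0$,
\[
\PP\Big(\sup_{(\gamma,x)\in K_\Gamma\times K}\|\rho^G_{\gamma,x}-\rho^P_{\gamma,x}\|_{L^1(\nu)}<\eps\Big)>0,
\]
and hence the same holds for the Hellinger distance. If $\Y$ is compact and $\psi$ is bounded on $\Y\times K_\Gamma\times\Theta$, it holds for the uniform distance. If also $\psi>0$, it holds for $\KL(\rho^P_{\gamma,x}\|\rho^G_{\gamma,x})$.
\end{theorem}

For weakly continuous targets, the conclusions of \cite[Theorems 6.3, 6.5 and 6.7]{ISJ} thus hold under (L) and (A). The decay of $\psi$ at infinity assumed there is not needed.

\subsection{Posterior consistency}

Fix $\gamma$ and drop it from the notation. Let the predictors have any law $\lambda$ on $\X$, and let $\rho^0_x(y)$ be the true, jointly measurable, conditional density.

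\begin{theorem}\label{thm:cons}
Assume (L), (A) and $\int\log(1+\alpha_x)\,d\lambda<\infty$. Suppose that $\rho^0$ lies in the $L^1(\lambda\otimes\nu)$-closure of $\{\rho^P:\ P:\X\to\mathcal P(\Theta)\text{ Borel}\}$, and that
\[
\PP\Big(\int\KL\big(\rho_x^0\,\|\,\psi(\cdot,\theta_x)\big)\,d\lambda(x)<\infty\Big)>0 .
\]
Then $\PP\big(\int\KL(\rho^0_x\|\rho^G_x)\,d\lambda<\eps\big)>0$ for all $\eps>0$. Consequently, under i.i.d.\ sampling the posterior for the joint law of predictor and response is weakly consistent.
\end{theorem}

The consistency argument in \cite[Section 6.4]{ISJ} uses compact $\X$ and $\Y$ and a continuous true mixing family. None of these is assumed here.

\section{Concluding remarks}\label{sec:end}

Under (L), the weights take care of everything that distinguishes one tie class from another. Within a class the atoms must do the work, and there approximation in measure is exactly what is needed.

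Our compact-weak characterization does not cover every DDP. When the atoms vary and the sticks are neither constant nor Gaussian, (L) need not be necessary. For instance, let $\X=\{x,x'\}$, $\Theta=\R$ and $\alpha\equiv1$. With probability $1/2$ let $V_x=V_{x'}$ be uniform on $(0,1/2)$, and otherwise let them be independent and uniform on $(1/2,1)$. With independent normal atoms \eqref{eq:T} holds, so the support is full. With a single normal atom \eqref{eq:T} fails. As there are no ties, Theorems~\ref{thm:product} and~\ref{thm:main} show that (L) fails. For this remaining class, Theorem~\ref{thm:product} settles finite predictor spaces with nonatomic base measures. We leave open a criterion on general ones.

\appendix
\section{Proofs of the results}

We normalize test functions so that $|f|\le1$, and we use the following discretization twice. Given $f$ and $\delta>0$, choose $b_1,\dots,b_m$ in the unit ball of $\R^n$ whose open $\delta$-balls cover it. Put
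\begin{equation}\label{eq:disc}
B_j=\{|f-b_j|<\delta\},\qquad p_j(Q)=Q\Big(B_j\setminus\bigcup_{l<j}B_l\Big).
\end{equation}
Then $\sum_jp_j(Q)=1$ and $|Qf-\sum_jp_j(Q)b_j|\le\delta$. The sets $B_j$ are open if $f$ is continuous.

\subsection{The product topologies}\label{app:product}

\subsubsection{Proof of Theorem \ref{thm:product}}

If $G^0_x(B)=0$, then $G_x(B)=0$ a.s. The set $\{Q:Q(B)>0\}$ is weakly open for open $B$, and strongly open for Borel $B$. Hence the support lies in $\mathcal M$.

\emph{Sufficiency.} Fix $P\in\mathcal M$, a set $F$ of $s$ points, a test function $f$, and $\delta,\eta\in(0,1)$. Use \eqref{eq:disc} and write $p_{x,j}=p_j(P_x)$. If $p_{x,j}>0$, then $B_j$ is admissible at $x$.

At step $i$, let $F_i=\{x\in F:R_{i-1,x}\ge\delta\}$. These sets decrease. We give each $x\in F_i$ a label $j_i(x)$, namely the first $j$ such that
\[
\sum_{l<i:\ j_l(x)=j}\pi_{l,x}<p_{x,j}.
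\]
Such a $j$ exists because $\sum_{l<i}\pi_{l,x}<1$, and it has $p_{x,j}>0$. The pair $(F_i,j_i)$ is determined by the earlier sticks and has finitely many possible values. The event in \eqref{eq:T} forces $\sum V_x>0$. So there are $c,p>0$ such that, for each possible pair with $F_i\neq\emptyset$, the event \eqref{eq:T} for $F_i$ and the sets $B_{j_i(x)}$, intersected with $\{\sum_{x\in F_i}V_x>c\}$, has probability at least $p$.

Call step $i$ successful if $F_i=\emptyset$ or $(V_i,\theta_i)$ lies in this event. Take $N\ge s/(c\delta)$. With probability at least $p^N$ the first $N$ steps are successful; assume that they are. Since $V_{i,x}\le\pi_{i,x}/\delta$ for $x\in F_i$,
\[
\sum_{i\le N}\sum_{x\in F_i}V_{i,x}\le s/\delta .
\]
This forces $F_N=\emptyset$.

Fix $x\in F$, and let $a_j$ be the total weight at $x$ that received label $j$. The unlabeled weight is less than $\delta$. The labeling rule and $\pi_{i,x}\le V_{i,x}<\eta$ give $a_j\le p_{x,j}+\eta$. Hence $\sum_j|a_j-p_{x,j}|\le\delta+2m\eta$. By the last display, the labeled atoms with $\theta_{i,x}\notin B_{j_i(x)}$ have total weight at most $\eta s/\delta$. Therefore $|G_xf-\sum_ja_jb_j|\le2\delta+2\eta s/\delta$, and
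\[
|G_xf-P_xf|\le4\delta+2m\eta+2\eta s/\delta .
\]
Choosing first $\delta$ and then $\eta$ makes this as small as we wish.

\emph{Necessity.} Given $F$ with $s$ points, $(B_x)$ and $\eta$, put $\delta=\eta/(4s)$. Define $P\in\mathcal M$ by $P_x=G_x^0(\cdot\mid B_x)$ on $F$ and $P_x=G^0_x$ elsewhere. Since $P_x$ is nonatomic, there are finitely many open balls $O_l$ with $P_x(\overline{O_l})<\delta$ and $P_x(\bigcup_l O_l)>1-\delta$. These inequalities persist on a weak neighborhood of $P_x$, and they force every point mass to be less than $\delta$. So, with positive probability,
\[
G_x(B_x)>1-\delta\quad\text{and}\quad\pi_{i,x}<\delta\qquad(x\in F,\ i\ge1).
\]
On this event let $T$ be the first $i$ with $\min_{x\in F}R_{i,x}<1/2$. For $i\le T$ we have $V_{i,x}\le2\pi_{i,x}<\eta$, and
\[
\sum_{i\le T}\sum_{x\in F}V_{i,x}\mathbf 1\{\theta_{i,x}\notin B_x\}\le2s\delta=\frac\eta2<\eta\sum_{i\le T}\sum_{x\in F}V_{i,x}.
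\]
Hence some $(V_i,\theta_i)$ satisfies both inequalities in \eqref{eq:T}. These countably many pairs have the same law, so \eqref{eq:T} holds.\qed

\subsection{The weights}\label{app:weights}

Fix a nonempty compact $K$, and let $\mathcal V$ be the support of $V|_K$ in $C(K)$. A \emph{word} is a finite sequence $w=((v_1,c_1),\dots,(v_N,c_N))$ in $\mathcal V\times K$. It defines the following continuous functions on $K$:
\[
R_w=\prod_{i\le N}(1-v_i),\qquad
A_w=\sum_{i\le N}\Big(v_i\prod_{l<i}(1-v_l)\Big)\big(v_i+D(\cdot,c_i)\big),\qquad
J_w=A_w+R_w .
\]
We have $A_w\le2(1-R_w)$, so $J_w\le2$. For a concatenation of words,
\begin{equation}\label{eq:concat}
J_{ww'}=A_w+R_wJ_{w'} .
\end{equation}
The support of $(V_1,\dots,V_N)|_K$ is $\mathcal V^N$, and $J_w$ depends continuously on the $v_i$. So (L) says precisely that $\inf_w\sup_KJ_w=0$ for every $K$.

\subsubsection{Proof of Proposition \ref{prop:peak}}

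For closed $F\subset K$ let $m(F)=\inf_w\sup_FJ_w$, and suppose that $m_0=m(K)>0$. Consider a chain of closed sets with $m\ge m_0$. If some $J_w$ were less than $m_0$ on their intersection, then by compactness it would be less than $m_0$ on a member of the chain, which is impossible. By Zorn's lemma there is a minimal closed $F$ with $m(F)\ge m_0$. It is nonempty.

Apply the hypothesis to $F$ with $r=m_0/4$, obtaining $z$ and $W$. By minimality there are a word $w'$ and a number $m_1\in[m_0/2,m_0)$ with $J_{w'}\le m_1$ on $F\setminus W$. Choose $\delta\in(0,1)$ with $m_1+3\delta<m_0$. Then choose $\eta\in(0,r]$ with $2\eta(1+\log(1/\delta))\le\delta$.

Some $v\in\mathcal V$ satisfies the inequalities in \eqref{eq:peak}. Put $a=\inf_Wv\in(0,1]$ and $L=\lceil a^{-1}\log(1/\delta)\rceil$. Let $w$ consist of $L$ copies of $(v,z)$, so that
\[
R_w=(1-v)^L,\qquad A_w=(1-R_w)(v+D(\cdot,z)).
\]
At points of $F$ with $D(x,z)<r$ we have $A_w\le2r(1-R_w)\le m_1(1-R_w)$. At the other points of $F$ we have $A_w\le2Lv\le2\eta La\le\delta$. Thus
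\[
A_w\le m_1(1-R_w)+\delta\quad\text{on }F .
\]
By \eqref{eq:concat}, $J_{ww'}\le m_1+\delta$ on $F\setminus W$. On $W$ we have $R_w\le e^{-La}\le\delta$, so $J_{ww'}\le m_1+3\delta$. Hence $m(F)<m_0$, a contradiction.\qed

\subsubsection{Proof of Proposition \ref{prop:gauss}}

Suppose that $\En(\mu)=0$, and let $K=\supp\mu$. Then $\int Z\,d\mu=0$ a.s., so $\max_KZ\ge0$ and
\begin{equation}\label{eq:big}
\max_KV\ge1-2^{-1/\max_K\alpha}>0\quad\text{a.s.}
\end{equation}
The bracket in \eqref{eq:L} is at least $V_x^2$, so (L) fails.

Conversely, assume that $\En>0$, and fix a nonempty compact $F$ and $r>0$. We verify \eqref{eq:peak}. The support $\mathcal Z$ of the centered Gaussian element $Z|_F$ of $C(F)$ is a closed linear subspace \cite[Theorem 3.6.1]{Bog}.

First, $\mathcal Z$ contains a strictly positive function. Otherwise, separate $\mathcal Z$ from the open convex cone of strictly positive functions. This gives a nonzero signed measure on $F$ that vanishes on $\mathcal Z$ and is nonnegative on the cone. It is a positive multiple of a probability measure $\mu$, and $\En(\mu)=0$, contrary to assumption.

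Next we use Mazur's theorem: a continuous convex function on a separable Banach space is G\^ateaux differentiable on a dense set \cite[Theorem 1.20]{Phe}. It gives a strictly positive $h\in\mathcal Z$ at which the concave function $g\mapsto\min_Fg$ on $\mathcal Z$ is differentiable. If $x$ minimizes $h$, then
\[
\min_F(h+tg)\le\min_Fh+tg(x)\qquad(t\in\R,\ g\in\mathcal Z),
\]
with equality at $t=0$. So the derivative in direction $g$ is $g(x)$. Any two minimizers $x,x'$ therefore satisfy $g(x)=g(x')$ for all $g\in\mathcal Z$, and so they are tied.

Let $z$ minimize $h$. The compact set $F'=\{x\in F:D(x,z)\ge r\}$ contains no minimizer. So there are numbers $b>a>h(z)$ with $h\ge b$ on $F'$. Put $W=\{x\in F:h(x)<a\}$. Let $v_t$ be obtained by substituting $-th\in\mathcal Z$ for $Z$ in \eqref{eq:gauss}. Since $\alpha$ is bounded away from $0$ and $\infty$ on $F$, there are constants $c_1,c_2>0$ with $c_1\Phi(-th)\le v_t\le c_2\Phi(-th)$ for all $t>0$. As $t\to\infty$,
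\[
\sup_Fv_t\to0,\qquad
\frac{\sup_{F'}v_t}{\inf_Wv_t}\le\frac{c_2\Phi(-tb)}{c_1\Phi(-ta)}\to0 .
\]
So for each $\eta$, some $v_t$ satisfies the inequalities in \eqref{eq:peak}. They define an open subset of $C(F)$, and $v_t$ is in the support of $V|_F$. Thus \eqref{eq:peak} holds, and Proposition~\ref{prop:peak} applies.\qed

\subsection{The compact topologies}\label{app:compact}

We begin with two lemmas. The first shows that groups of weights approximate partitions of unity. Write $e_1,\dots,e_m$ for the standard basis of $\R^m$.

\begin{lemma}\label{lem:part}
Assume (L). Let $\varphi$ map a compact set $K$ to the probability vectors in $\R^m$, with $|\varphi(x)-\varphi(x')|\le MD(x,x')$. For every $\delta>0$ there are $N$ and labels $\ell_1,\dots,\ell_N\in[m]$ such that
\[
\PP\Big(\sup_{x\in K}\Big|\sum_{i\le N}\pi_{i,x}e_{\ell_i}-\varphi(x)\Big|<\delta\Big)>0 .
\]
\end{lemma}

\begin{proof}
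Choose an integer $q>2m/\delta$, and then a word $w=((v_i,c_i))_{i\le n}$ with $q(q^2+M)\sup_KJ_w<\delta/2$. Write $R_i=\prod_{l\le i}(1-v_l)$ and $\pi_i=R_{i-1}-R_i$. By rounding, choose $k_{i,1},\dots,k_{i,q}\in[m]$ with
\[
\Big|\frac1q\sum_{j\le q}e_{k_{i,j}}-\varphi(c_i)\Big|\le\frac mq .
\]
Replace each $v_i$ by a block of $q$ copies of itself, labeled $k_{i,1},\dots,k_{i,q}$. In this sequence of $N=nq$ sticks, block $i$ has total weight $R_{i-1}^q-R_i^q\le q\pi_i$, and the weight left over is $R_n^q\le R_n$. The $j$th stick of block $i$ receives the share
\[
s_j=\frac{(1-v_i)^{j-1}}{\sum_{l=0}^{q-1}(1-v_i)^l}
\]
of the weight of its block. The shares decrease and sum to one, so $|s_j-1/q|\le s_1-s_q\le qv_i$. Hence
\[
\Big|\sum_js_j(x)e_{k_{i,j}}-\varphi(x)\Big|\le q^2v_i(x)+\frac mq+MD(x,c_i).
\]
Multiply by the block weights, sum, and add the leftover weight. The total error is at most $m/q+q(q^2+M)\sup_KJ_w<\delta$. This strict inequality persists in a neighborhood of the new sequence, which belongs to $\mathcal V^N$.
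\end{proof}

The second lemma joins local approximations into a global one.

\begin{lemma}\label{lem:glue}
Assume (L). Let $K$ be compact, $f$ Borel with $|f|\le1$, $u:K\to\R^n$ and $\delta>0$. Suppose that to each $z\in K$ there correspond a ball $W_z=\{x\in K:D(x,z)<r_z\}$ with $r_z>0$, a finite probability vector $(p_{z,j})_j$, and functions $g_{z,j}$ on $K$ with $|g_{z,j}|\le1$, such that
\[
\sup_{W_z}\Big|u-\sum_jp_{z,j}g_{z,j}\Big|\le\delta,\qquad
\PP\Big(\sup_{x\in W_z}|f(\theta_x)-g_{z,j}(x)|\le\delta\Big)>0\quad\text{for each }j .
\]
Then $\sup_{x\in K}|G_xf-u(x)|\le6\delta$ on an event of positive probability.
\end{lemma}

\begin{proof}
Choose a finite set $I\subset K$ such that the balls $W_z$, $z\in I$, cover $K$. Normalize the functions $(r_z-D(\cdot,z))_+$, $z\in I$, to obtain functions $\chi_z$ that sum to one. The normalizing sum is bounded below on $K$, so each $\chi_z$ is Lipschitz for $D$.

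Apply Lemma~\ref{lem:part} with labels $\ell=(z,j)$ and $\varphi_{(z,j)}=\chi_zp_{z,j}$. In addition to the event of that lemma, require $|f\circ\theta_i-g_{z,j}|\le\delta$ on $W_z$ for each $i\le N$, where $(z,j)=\ell_i$. By independence, all this happens with positive probability.

On this event fix $x\in K$. We have $R_{N,x}<\delta$. The labels $(z,j)$ with $x\notin W_z$ have $\varphi_{(z,j)}(x)=0$, so their total weight at $x$ is less than $\delta$. Thus
\[
\Big|G_xf-\sum_{i\le N}\pi_{i,x}g_{\ell_i}(x)\Big|\le\delta+2\delta+\delta .
\]
The sum is within $\delta$ of $\sum_\ell\varphi_\ell(x)g_\ell(x)$, which is within $\delta$ of $u(x)$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:exact}}

Let $P\in\mathcal H$, and fix a compact $K$, a continuous $f$ and $\delta>0$. For $z\in K$ let $C=\{x\in K:D(x,z)=0\}$. Restrictions of elements of $\mathcal S_K$ are dense in $\mathcal S_C$, and $t\mapsto f\circ t$ is continuous for uniform convergence on a compact set. So there are $t_1,\dots,t_q\in\mathcal S_K$ with
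\[
\Big|P_xf-\frac1q\sum_jf(t_j(x))\Big|<\delta\qquad(x\in C).
\]
The subset of $K$ where this fails is compact and disjoint from $C$. Hence the inequality holds on some ball $W_z$. Lemma~\ref{lem:glue}, with $u(x)=P_xf$, $g_{z,j}=f\circ t_j$ and $p_{z,j}=1/q$, shows that $P$ is in the support.

Now let $C$ be a compact subset of a tie class on which $\alpha$ is constant. By path continuity and separability, a.s.\ every $V_i$ is constant on $C$. Also, a.s.\ every $\theta_i|_C$ lies in $\mathcal S_C$. So the function $x\mapsto G_xf$ on $C$ lies a.s.\ in the closed convex hull of $\{f\circ t:t\in\mathcal S_C\}$. This hull is the closure of the averages in \eqref{eq:H}. Every member of the support therefore belongs to $\mathcal H$.

Finally, suppose there are no ties. Then $C=\{x\}$ and $\mathcal S_C=\supp G^0_x$. The weak closure of the averages of point masses on this closed set consists of all probability measures carried by it. This gives \eqref{eq:ferg}.\qed

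\subsubsection{Proof of Theorem \ref{thm:main}}

\emph{(L) and (A) imply full support.} By Theorem~\ref{thm:exact} it is enough to show that $\mathcal H=C_W$. Suppose that \eqref{eq:H} cannot be achieved for some $P\in C_W$, $C$, $f$ and $\eps$. The Hahn--Banach and Riesz theorems give a probability measure $\mu$ on $C$, a bounded Borel $g:C\to\R^n$ and a number $c$ with
\[
\int g(x)\cdot f(t(x))\,d\mu\le c<\int g(x)\cdot P_xf\,d\mu\qquad(t\in\mathcal S_C).
\]
Let $(a_l)$ be dense in $\Theta$, and let $\tau(x)$ be the first $a_l$ with $g(x)\cdot f(a_l)>g(x)\cdot P_xf-\delta$. This defines a Borel map on $C$, which we extend by a constant. For small $\delta$ we have $\int g\cdot f(\tau)\,d\mu>c$. By (A), some sequence in $\mathcal S_C$ converges to $\tau$ in $\mu$-measure, and a subsequence converges $\mu$-a.e. Bounded convergence gives a contradiction.

\emph{Full support implies (A).} Let $C=\supp\mu$ be a compact subset of a tie class, let $\tau$ be Borel and let $\delta\in(0,1)$. By separability of $\Theta$ and regularity of $\mu$, there are disjoint nonempty compact sets $C_1,\dots,C_m\subset C$ and points $a_k$ such that $\mu(\bigcup_k C_k)>1-\delta$ and $d_\Theta(\tau,a_k)<\delta$ on $C_k$.

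Normalize the functions $\prod_{l\ne k}d_\X(\cdot,C_l)$ to obtain a continuous partition of unity $(\varphi_k)$ on $\X$ with $\varphi_k=1$ on $C_k$. The family $P=\sum_k\varphi_k\delta_{a_k}$ is in the support. Testing it against the functions $d_\Theta(\cdot,a_k)$ shows that, with positive probability,
\begin{equation}\label{eq:avg}
\sum_i\int\pi_{i,x}\,d_\Theta(\theta_{i,x},\tau(x))\,d\mu(x)<3\delta .
\end{equation}
Since $C$ lies in a tie class, a.s.\ there are numbers $0=S_0\le S_1\le\cdots$ with $R_{i,x}=e^{-S_i/\alpha_x}$ for all $x\in C$. Let $x_*$ minimize $\alpha$ on $C$, and put $\beta=\alpha_{x_*}/\max_C\alpha$. Then
\[
\pi_{i,x}=\int_{S_{i-1}}^{S_i}\alpha_x^{-1}e^{-s/\alpha_x}\,ds\ge\beta\,\pi_{i,x_*}\qquad(x\in C).
\]
As $\sum_i\pi_{i,x_*}=1$, \eqref{eq:avg} implies that $\int d_\Theta(\theta_{i,x},\tau(x))\,d\mu<3\delta/\beta$ for some $i$. The $\theta_i$ have the same law, and $\beta$ does not depend on $\delta$. Hence the atoms are $\mu$-dense.

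\emph{Full support forces small weights.} From now on $\Theta$ is infinite and the support is full. Fix a nonempty compact $K$ and $\delta\in(0,1)$. Choose $z_1,\dots,z_m\in K$ whose open $D$-balls of radius $\delta$ cover $K$. Normalize the functions $(\delta-D(\cdot,z_k))_++d_\X(\cdot,K)$ to obtain a continuous partition of unity $(\varphi_k)$ on $\X$.

Take $q>1/\delta$ and distinct points $a_{k,j}\in\Theta$, for $k\in[m]$ and $j\in[q]$. Choose continuous $f_{k,j}:\Theta\to[0,1]$ with $f_{k,j}(a_{k,j})=1$ such that the sets $O_{k,j}=\{f_{k,j}>0\}$ are disjoint. Test the family $P_x=\sum_{k,j}q^{-1}\varphi_k(x)\delta_{a_{k,j}}$ against the vector $(f_{k,j})$. With positive probability,
\begin{equation}\label{eq:union}
G_x\Big(\bigcup_{(k,j)\in I}O_{k,j}\Big)\ge\sum_{(k,j)\in I}\frac{\varphi_k(x)}q-\delta
\qquad(x\in K,\ I\subset[m]\times[q]).
\end{equation}
A point of $\Theta$ lies in at most one $O_{k,j}$. Taking for $I$ all the other pairs, we see that its $G_x$-mass is at most $1/q+\delta$. So on this event
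\begin{equation}\label{eq:small}
\pi_{i,x}<2\delta\qquad(x\in K,\ i\ge1).
\end{equation}

\emph{Case 1.} A $w$DDP always satisfies (L), and it has one tie class. The assertion follows from the first two steps.

\emph{Case 2.} On the event \eqref{eq:union}, put $c_i=z_k$ if $\theta_i\in\bigcup_jO_{k,j}$, and $c_i=z_1$ if there is no such $k$. For $x\in K$, apply \eqref{eq:union} to the pairs with $D(x,z_k)<\delta$. The right-hand side is then $1-\delta$, so $\sum_i\pi_{i,x}D(x,c_i)\le2\delta$.

By \eqref{eq:small}, $V_{i,x}\le2\sqrt\delta$ whenever $R_{i-1,x}\ge\sqrt\delta$. The remaining indices have total weight at most $\sqrt\delta$. So $\sum_i\pi_{i,x}V_{i,x}\le3\sqrt\delta$. Also $\sup_KR_N<\delta$ for some $N$. The bracket in \eqref{eq:L} is therefore at most $6\sqrt\delta$ on $K$. There are only countably many choices of $(N,c_1,\dots,c_N)$, so a fixed choice works with positive probability. This proves (L).

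It remains to interpret (A) for a $\theta$DDP. Point masses $\mu$ give $\supp G^0=\Theta$. If $x\ne x'$ were tied, a constant atom could not be $\mu$-dense for $\mu=(\delta_x+\delta_{x'})/2$. So (A) holds exactly when $\supp G^0=\Theta$ and there are no ties.

\emph{Case 3.} By \eqref{eq:small} with $i=1$, $\max_KV$ is arbitrarily small with positive probability, for every compact $K$. By \eqref{eq:big}, no $\mu$ has $\En(\mu)=0$. Proposition~\ref{prop:gauss} shows that this is equivalent to (L). The measures in (A) are those with $\En(\mu)=1$.\qed

\subsubsection{Proof of Corollary \ref{cor:rank}}

For \eqref{eq:linear}, the coefficient of $\xi_0$ in $\int Z\,d\mu$ is positive, so $\En(\mu)>0$. The vectors $(1,\iota(x))$ have distinct directions, so there are no ties. Theorem~\ref{thm:main} gives full support.

Conversely, suppose that the support is full and the rank is at most $d+1$. Then $\En>0$ and there are no ties. By the proof of Proposition~\ref{prop:gauss}, the support of $Z$ is spanned by functions $h_0,\dots,h_d$ with $h_0>0$. Put $\iota=(h_1/h_0,\dots,h_d/h_0)$. If $\iota(x)=\iota(x')$, then $Z_x/h_0(x)=Z_{x'}/h_0(x')$ a.s. Both $Z_x$ and $Z_{x'}$ have variance one, so they are equal, and $x=x'$. A continuous injection of a compact space is an embedding.\qed

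\subsubsection{Proof of Theorem \ref{thm:strong}}

Necessity follows from the first assertion of Theorem~\ref{thm:product}. For sufficiency fix $K$, a Borel $f$ and $\delta$, and use \eqref{eq:disc}. As there are no ties, $D$ is a continuous metric on the compact set $K$, and so it induces the topology of $K$.

If $p_j(P_z)>0$, then $G^0_z(B_j)>0$. So we can choose a ball $W_z$ on which $|P_xf-P_zf|\le\delta$, and such that $\PP(\theta_x\in B_j\text{ for all }x\in W_z)>0$ for each of these $j$. Apply Lemma~\ref{lem:glue} with $2\delta$ in place of $\delta$, $u(x)=P_xf$, and, for these $j$, $g_{z,j}\equiv b_j$ and $p_{z,j}=p_j(P_z)$.\qed

\subsection{The induced mixtures}\label{app:mix}

\subsubsection{Proof of Theorem \ref{thm:mix}}

Let $\Psi$ be a continuous map from $\Theta$ to a Banach space, with $\|\Psi\|\le M$, and let $\delta>0$. The family $\{P_x:x\in K\}$ is weakly compact. By Prokhorov's theorem, some compact $L\subset\Theta$ has $P_x(L)>1-\delta$ for all $x\in K$. Choose finitely many points $a_k$ such that the sets $\{\|\Psi-\Psi(a_k)\|<\delta/2\}$ cover $L$. Put
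\[
g_k=(\delta-\|\Psi-\Psi(a_k)\|)_+,\qquad f_k=\frac{g_k}{\max(\delta/2,\sum_lg_l)} .
\]
Then $\sum_kf_k\le1$, with equality on $L$. For any probability measure $Q$, the Bochner integral $Q\Psi$ satisfies
\[
\Big\|Q\Psi-\sum_k(Qf_k)\Psi(a_k)\Big\|\le\delta+M\Big(1-\sum_kQf_k\Big).
\]
With positive probability, $\sup_K\sum_k|G_xf_k-P_xf_k|<\delta$. On that event, $\sup_K\|G_x\Psi-P_x\Psi\|\le(2+4M)\delta$.

Take $\Psi(a)=\psi(\cdot,\cdot,a)$. By Scheff\'e's lemma and compactness of $K_\Gamma$, it is a bounded continuous map into $C(K_\Gamma,L^1(\nu))$. This gives the first assertion. Under the hypotheses of the second, it is a bounded continuous map into $C(\Y\times K_\Gamma)$. If also $\psi>0$, tightness gives $\rho^P\ge c>0$ on $\Y\times K_\Gamma\times K$. A uniform error $\delta<c$ then bounds the divergence by $-\log(1-\delta/c)$.\qed

\subsubsection{Proof of Theorem \ref{thm:cons}}

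Write $\|\cdot\|_1$ for the norm of $L^1(\lambda\otimes\nu)$, and $\mathcal K(\rho)=\int\KL(\rho_x^0\|\rho_x)\,d\lambda$. Given a Borel $P$, Lusin's theorem gives a compact $K$ with $\lambda(K)>1-\delta$ on which $P$ is weakly continuous. The restriction of $G$ to $K$ satisfies (L) and (A). Theorems~\ref{thm:main} and~\ref{thm:mix}, with predictor space $K$, give $\PP(\|\rho^G-\rho^P\|_1<3\delta)>0$. Therefore
\begin{equation}\label{eq:L1}
\PP(\|\rho^G-\rho^0\|_1<\delta)>0\qquad\text{for all }\delta>0 .
\end{equation}

As is usual in proofs of Kullback--Leibler support (see, e.g., \cite{WG}), we now dominate the logarithm by means of a lower bound on the mixture. We have
\[
\rho^G_x=V_x\,\psi(\cdot,\theta_x)+(1-V_x)\rho_x^{G'},
\]
where $G'$ is a copy of $G$ independent of $(V,\theta)$. Since $\PP(V_x\le u)\le(1+\alpha_x)u$, we get $\EE\log(1/V_x)\le1+\log(1+\alpha_x)$. So $\int\log(1/V_x)\,d\lambda<\infty$ a.s.

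Let $k_x=\KL(\rho_x^0\|\psi(\cdot,\theta_x))$. Given a path $\theta$ with $\int k\,d\lambda<\infty$, choose a compact $K$ with $\int_{K^c}k\,d\lambda<\eps/2$. By (L), $\sup_KV$ is arbitrarily small with positive probability. By independence, the event
\[
E=\Big\{\int\big(k+\log(1/V)\big)\,d\lambda<\infty,\ \ \int Vk\,d\lambda<\eps\Big\}
\]
has positive probability.

Fix paths $(V,\theta)$ in $E$, and write $\psi^\theta_x=\psi(\cdot,\theta_x)$. Let $\rho^n$ be conditional densities converging to $\rho^0$ almost everywhere. Then
\[
\log\frac{\rho^0}{V\psi^\theta+(1-V)\rho^n}\le\log\frac1V+\log^+\frac{\rho^0}{\psi^\theta},
\]
and the right-hand side is integrable against $\rho^0\,d\nu\,d\lambda$. The reverse Fatou lemma and convexity of the divergence give
\[
\limsup_n\mathcal K\big(V\psi^\theta+(1-V)\rho^n\big)\le\mathcal K\big(V\psi^\theta+(1-V)\rho^0\big)\le\int Vk\,d\lambda<\eps .
\]
Every $L^1$-convergent sequence has an a.e.\ convergent subsequence. So there is $\delta>0$, depending on $(V,\theta)$, such that $\|\rho^{G'}-\rho^0\|_1<\delta$ implies $\mathcal K(\rho^G)<\eps$. By \eqref{eq:L1} and Fubini's theorem, $\PP(\mathcal K(\rho^G)<\eps)>0$.

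The quantity $\mathcal K(\rho^G)$ is the divergence between the true and the random joint laws. By Schwartz's theorem \cite{Sch}, a prior that charges every Kullback--Leibler neighborhood of the true law has a weakly consistent posterior under i.i.d.\ sampling.\qed

\begin{thebibliography}{99}

\bibitem{Mac} S.~N. MacEachern. Dependent nonparametric processes. \emph{ASA Proceedings of the Section on Bayesian Statistical Science}, 1999.

\bibitem{Seth} J.~Sethuraman. A constructive definition of Dirichlet priors. \emph{Statist. Sinica} 4 (1994), 639--650.

\bibitem{Fer} T.~S. Ferguson. Prior distributions on spaces of probability measures. \emph{Ann. Statist.} 2 (1974), 615--629.

\bibitem{BO} P.~G. Bissiri and A.~Ongaro. On the topological support of species sampling priors. \emph{Electron. J. Stat.} 8 (2014), 861--882.

\bibitem{BJQ} A.~F. Barrientos, A.~Jara and F.~A. Quintana. On the support of MacEachern's dependent Dirichlet processes and extensions. \emph{Bayesian Anal.} 7 (2012), 277--310.

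\bibitem{LZSD} C.~J. Lee, A.~Zito, H.~Sang and D.~B. Dunson. Logistic-beta processes for dependent random probabilities with beta marginals. arXiv:2402.07048, 2024.

\bibitem{DNO} L.~D'Angelo, B.~Nipoti and A.~Ongaro. Dependent Dirichlet processes via thinning. arXiv:2506.18223, 2025.

\bibitem{PDT} D.~Pati, D.~B. Dunson and S.~T. Tokdar. Posterior consistency in conditional distribution estimation. \emph{J. Multivariate Anal.} 116 (2013), 456--472.

\bibitem{NP} A.~Norets and J.~Pelenis. Posterior consistency in conditional density estimation by covariate dependent mixtures. \emph{Econometric Theory} 30 (2014), 606--646.

\bibitem{ISJ} A.~Iturriaga, C.~A. Sing Long and A.~Jara. On dependent Dirichlet processes for general Polish spaces. arXiv:2205.05635, 2022. Journal version: \emph{Electron. J. Stat.} 18 (2024), 2064--2134.

\bibitem{Ran} T.~J. Ransford. A short elementary proof of the Bishop--Stone--Weierstrass theorem. \emph{Math. Proc. Cambridge Philos. Soc.} 96 (1984), 309--311.

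\bibitem{MP} P.~D. Morris and R.~R. Phelps. Theorems of Krein--Milman type for certain convex sets of operators. \emph{Trans. Amer. Math. Soc.} 150 (1970), 183--200.

\bibitem{Tho} K.~Thomsen. Inductive limits of interval algebras: the tracial state space. \emph{Amer. J. Math.} 116 (1994), 605--620.

\bibitem{DIB} H.~Duru, S.~\.Ilter and A.~Bilgin. Quantitative Krein--Milman approximation of covering Markov operators. arXiv:2610.35575, 2026.

\bibitem{Bog} V.~I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.

\bibitem{Phe} R.~R. Phelps. \emph{Convex Functions, Monotone Operators and Differentiability}, 2nd ed. Lecture Notes in Math. 1364, Springer, 1993.

\bibitem{WG} Y.~Wu and S.~Ghosal. Kullback Leibler property of kernel mixture priors in Bayesian density estimation. \emph{Electron. J. Stat.} 2 (2008), 298--331.

\bibitem{Sch} L.~Schwartz. On Bayes procedures. \emph{Z. Wahrsch. Verw. Gebiete} 4 (1965), 10--26.

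\end{thebibliography}
\end{document}
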